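# A Short Proof of the Many Player Limit Theorem for Symmetric LQ Deterministic Infinite Horizon Nash Games

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short proof of a theorem of Papavassilopoulos on Linear Quadratic games with $M$ symmetric players. One inequality bounds what a player can save by leaving a common stabilizing feedback in terms of the square of a residual that is affine in $1/M$. If the two limit Riccati equations have stabilizing solutions, it follows that the limit strategies are in $\varepsilon$-Nash equilibrium, with $\varepsilon=O(1/M^2)$ for bounded initial states. If the solutions are also nondegenerate, then for large $M$ there is an exact equilibrium, analytic in $1/M$, which tends to the limit strategies. Deviations are required to drive the state to zero. Under detectability this requirement can be dropped.

## 1. INTRODUCTION

The passage from finitely many to infinitely many players in Linear Quadratic feedback games has been studied on a finite horizon by rescaling the coupled Riccati equations (Refs. 2, 3), and uniformly in the horizon under monotonicity assumptions (Ref. 4). For the deterministic infinite horizon game with symmetric players, Papavassilopoulos showed that a stabilizing and nondegenerate solution of the limit equations is the limit of Nash solutions of the finite games, and can be used to approximate them (Ref. 1, Propositions 1 and 2). That theorem is our subject. His proof derives a generalized Riccati equation for the $2n\times 2n$ value matrix of a player, expands it in powers of $1/M$, computes its linearization and applies the implicit function theorem.

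We take the feedback gain as the unknown instead. When all the players use the same gain, the closed loop matrix and the cost matrix of a player do not depend on $M$. The number of players enters only through the direction in which a deviation pushes the state. A single inequality then yields both the exact and the approximate Nash property, and the implicit function theorem is needed only for an equation that is affine in $1/M$. The argument uses no Riccati equation for finite $M$, no regulator theory and no series expansion, and only one block row of the cost matrix is ever examined. It also gives more. The order $1/M$ indicated for $\varepsilon$ in Comment 6 of Ref. 1 improves to $1/M^2$, which is sharp and does not require nondegeneracy.

Several ingredients are due to others. The limit equations, the nondegeneracy condition and the use of the implicit function theorem come from Ref. 1. The coordinates "difference from the average, average" were applied to symmetric games in Ref. 5. Closest to our method is Ref. 6, which treats a discrete time stochastic game in these coordinates, with the gain as unknown and with a gradient corresponding to our residual. There the existence of the finite player equilibrium, or a contraction property implying it, is assumed, and the aim is to compute the equilibrium. Comparing costs through a Lyapunov equation is classical (Ref. 7), and a bound on the cost gap by a squared residual appears for a single controller in Ref. 8.

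## 2. PROBLEM STATEMENT

There are $M\ge2$ players. Player $i$ has state $x_i\in R^n$, control $u_i\in R^m$ and cost $J_i$, where

$$\frac{dx_i}{dt}=A_1x_i+A_2z+B_1u_i+B_2\bar u,\qquad z=\frac1M\sum_jx_j,\qquad \bar u=\frac1M\sum_ju_j, \tag{1}$$

$$J_i=\frac12\int_0^\infty (x_i^TQx_i+u_i^Tu_i)\,dt . \tag{2}$$

The matrices are real, constant and independent of $M$, and $Q=Q^T\ge0$. We write

$$w=1/M,\qquad \bar A=A_1+A_2,\qquad \bar B=B_1+B_2,\qquad y_i=x_i-z .$$

A *gain* is an $m\times2n$ matrix $L=[F\;\;G]$. It prescribes the symmetric linear strategies

$$u_j=Fy_j+Gz,\qquad j=1,\dots,M. \tag{3}$$

(In the notation of Ref. 1, $F=L_1$ and $G=L_1+L_2$.) A matrix is *stable* if its eigenvalues have negative real parts, and $L$ is *stabilizing* if the system (1), (3) is asymptotically stable.

In a *deviation*, player $i$ uses any strategy, linear or not, that produces a locally square integrable control, while the others keep (3). The deviation is *admissible* if the whole state $x(t)$ tends to $0$.

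**Definition 1** A stabilizing gain is a Nash equilibrium if, for every initial state, no player can lower his cost by an admissible deviation.

**Definition 2** A stabilizing gain is an $\varepsilon(M,x(0))$-Nash equilibrium if, for every initial state $x(0)$, no player can lower his cost by more than $\varepsilon(M,x(0))$ by an admissible deviation.

A stability requirement on deviations is customary (Ref. 9). It is implicit in Ref. 1, where the best reply is taken from the stabilizing solution of a Riccati equation. Comment 1 shows that the theorem is false without it in general, and that it is superfluous under detectability.

We use two textbook facts.

* *Sylvester's criterion* (Ref. 10). For square matrices $V,W$, the map $Z\mapsto VZ+ZW$ is invertible if and only if $V$ and $-W$ have no common eigenvalue. In particular it is invertible if $V$ and $W$ are stable.
* *The implicit function theorem* (Ref. 11). If $E(L,w)$ is real analytic, $E(L_0,0)=0$ and $\partial E/\partial L$ is invertible at $(L_0,0)$, then the zeros of $E$ near $(L_0,0)$ form the graph of an analytic function $L(w)$.

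Euclidean norms and the induced matrix norms are denoted by $|\cdot|$.

## 3. NASH SOLUTION

Let player $i$ use $u_i=Fy_i+Gz+v$ while the others use (3). Since $\sum_jy_j=0$, we have $\bar u=Gz+wv$. By (1),

$$\frac{dy_j}{dt}=A_1y_j+B_1(u_j-\bar u),\qquad \frac{dz}{dt}=\bar Az+\bar B\bar u .$$

Hence the column vector $\xi=(y_i,z)$ satisfies

$$\frac{d\xi}{dt}=D\xi+\Gamma_wv,\qquad D=\begin{bmatrix}A_1+B_1F&0\\0&\bar A+\bar BG\end{bmatrix},\qquad \Gamma_w=\begin{bmatrix}(1-w)B_1\\ w\bar B\end{bmatrix}. \tag{4}$$

For $v=0$ every $y_j$ evolves with the matrix $A_1+B_1F$. So $L$ is stabilizing exactly when $D$ is stable, which is an open condition not involving $M$.

Put $C=[I\;\;I]$, so that $x_i=C\xi$. For a stabilizing $L$, let $P=P(L)$ be the unique solution of the linear equation

$$\Lambda(P,L):=D^TP+PD+C^TQC+L^TL=0. \tag{5}$$

It is symmetric by uniqueness and analytic in $L$ by Cramer's rule. Define the *residual*

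$$E(L,w)=L+\Gamma_w^TP(L). \tag{6}$$

Since $u_i=L\xi+v$, equations (4) and (5) give

$$x_i^TQx_i+|u_i|^2+\frac{d}{dt}(\xi^TP\xi)=|v|^2+2v^TE\,\xi . \tag{7}$$

Taking $v=0$ shows that the cost of keeping (3) is $J_i^L=\frac12\xi(0)^TP\xi(0)$. As $\xi(0)$ is arbitrary, $P\ge0$.

**Proposition 1**

Let $L$ be stabilizing. Every admissible deviation of player $i$ satisfies

$$J_i\ \ge\ J_i^L-c(L)\,|E(L,w)|^2\,|\xi(0)|^2, \tag{8}$$

where $c(L)$ is independent of $M$ and locally bounded in $L$. In particular, if $E(L,1/M)=0$, then $L$ is a Nash equilibrium of the game with $M$ players.

**Proof**

Let $\|\cdot\|$ be the norm of $L^2(0,\tau)$. The matrix $e^{tD}$ decays exponentially, locally uniformly in $L$. Variation of constants in (4) and Young's convolution inequality therefore give
$$\|\xi\|\le\kappa\,(|\xi(0)|+\|v\|),$$
with $\kappa$ locally bounded in $L$ and independent of $\tau$ and of $w\in[0,1]$. Put $\eta=\kappa|E|$.

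If $\eta\le1/4$, the integral of the right side of (7) over $[0,\tau]$ is at least

$$\tfrac12\|v\|^2-2\eta\,|\xi(0)|\,\|v\|\ \ge\ -2\eta^2|\xi(0)|^2 .$$

Letting $\tau\to\infty$ and using $\xi(\tau)\to0$, we get $J_i\ge J_i^L-\eta^2|\xi(0)|^2$.

If $\eta>1/4$, we simply use $J_i\ge0$ and $J_i^L\le8|P|\eta^2|\xi(0)|^2$. Thus (8) holds with $c(L)=\kappa^2\max(1,8|P|)$. ●

It remains to find zeros of $E$. Let $X=[X_1\;\;X_2]$ be the first block row of $P$, so that $E(L,0)=L+B_1^TX$. The first block row of (5) can be written as

$$A_1^TX+XD+QC+F^T(L+B_1^TX)=0. \tag{9}$$

When $L=-B_1^TX$, the last term disappears. With $X=[K_1\;\;Y]$, the two blocks of (9) are then the limit equations of Ref. 1:

$$A_1^TK_1+K_1A_{c1}+Q=0,\qquad A_{c1}=A_1-B_1B_1^TK_1, \tag{10}$$

$$A_1^TY+YA_{c2}+Q=0,\qquad A_{c2}=\bar A-\bar BB_1^TY. \tag{11}$$

The derivative of the left side of (11) with respect to $Y$ is the operator

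$$S(Z)=(A_1^T-Y\bar BB_1^T)Z+ZA_{c2}. \tag{12}$$

We call $Y$ *nondegenerate* if $S$ is invertible. The main result is the following.

**Proposition 2**

Let $K_1=K_1^T$ and $Y$ solve (10) and (11), with $A_{c1}$ and $A_{c2}$ stable. Put $L_0=-B_1^T[K_1\;\;Y]$ and $r=\max_j|x_j(0)|$.

**2.1** For every $M\ge2$, the gain $L_0$ is an $\varepsilon$-Nash equilibrium with $\varepsilon=cr^2/M^2$, where $c$ does not depend on $M$ or $x(0)$.

**2.2** If $Y$ is nondegenerate, then for small $|w|$ the equation $E(L,w)=0$ has exactly one solution $L(w)$ near $L_0$. It is stabilizing and analytic in $w$, and $L(0)=L_0$. For all large $M$, the gain $L(1/M)$ is a Nash equilibrium.

**2.3** If $Y$ is nondegenerate and $k\ge1$, then gains within $O(M^{-k})$ of $L(1/M)$ are, for large $M$, $\varepsilon$-Nash equilibria with $\varepsilon=O(r^2M^{-2k})$.

**Proof**

At $L=L_0$ the matrix $D=\mathrm{diag}(A_{c1},A_{c2})$ is stable. Equation (9) is then a linear equation for $X$, with invertible operator $X\mapsto A_{c1}^TX+XD$. By (10) and (11), its solution is $[K_1\;\;Y]$. Hence $E(L_0,0)=0$. Since $E$ is affine in $w$, we have $E(L_0,w)=wE(L_0,1)$. Now 2.1 follows from (8) and $|\xi(0)|^2\le5r^2$.

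For 2.2, let $\delta L$ lie in the kernel of $\partial E/\partial L$ at $(L_0,0)$, and let $\delta X$ be the derivative of $X$ in the direction $\delta L$. Then $\delta L=-B_1^T\delta X$. Differentiate (9) in this direction. The last term contributes nothing, because $L+B_1^TX$ vanishes together with its derivative. The other terms give

$$A_{c1}^T\,\delta X_1+\delta X_1A_{c1}=0,\qquad S(\delta X_2)=0 .$$

So $\delta X=0$, and therefore $\delta L=0$. Since $E$ and $L$ have the same size, $\partial E/\partial L$ is invertible. The implicit function theorem, applied on the open set of stabilizing gains, provides $L(w)$, and Proposition 1 gives the Nash property.

Finally, the gains in 2.3 are stabilizing for large $M$ and have residual $O(M^{-k})$, so (8) applies. ●

This completes the argument. Ref. 1 states the theorem in terms of a value matrix $K$ in the coordinates $(x_i,z)$, and we now check that Propositions 1 and 2 contain that statement. We have $\xi=U(x_i,z)$, where $U=\begin{bmatrix}I&-I\\0&I\end{bmatrix}$. To a symmetric $2n\times2n$ matrix $K$ and a number $w$, attach $P$ and $L$ by

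$$K=U^TPU,\qquad L=-\Gamma_w^TP. \tag{13}$$

By (4), when the others use $L$, the system of player $i$ with state $(x_i,z)$ and input $u_i$ has the matrices $A=U^{-1}(D-\Gamma_wL)U$ and $B=U^{-1}\Gamma_w$. These are the matrices of equation (10) of Ref. 1, and the strategy (3) is $u_i=-B^TK(x_i,z)$. Substituting (13), we find that the closed loop matrix and the Riccati function of Ref. 1 are

$$\begin{aligned}A_c(K,w)&:=A-BB^TK=U^{-1}DU,\\ R(K,w)&:=KA+A^TK+\mathrm{diag}(Q,0)-KBB^TK=U^T\Lambda(P,L)\,U .\end{aligned} \tag{14}$$

**Proposition 3** (the theorem in the form of Ref. 1)

**3.1** If $R(K,1/M)=0$ and $A_c(K,1/M)$ is stable, then the gain (13) is a Nash equilibrium.

**3.2** If $R(K_0,0)=0$ and $A_c(K_0,0)$ is stable, then the gain attached to $(K_0,0)$ is an $\varepsilon$-Nash equilibrium, with $\varepsilon$ as in 2.1.

**3.3** Suppose, in addition to the hypotheses of 3.2, that the derivative $\mathcal L=\partial R/\partial K$ at $(K_0,0)$ is invertible on the symmetric matrices. Then for small $|w|$ the equation $R(K,w)=0$ has exactly one solution near $K_0$. This solution is positive semidefinite and analytic,
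$$K(w)=K_0+w\bar K_1+w^2\bar K_2+\cdots,$$
and the $\bar K_k$ are uniquely determined by equating powers of $w$ in $R=0$. For all large $M$, the matrix $K(1/M)$ gives a Nash equilibrium, whose closed loop matrix is stable and tends to $A_c(K_0,0)$.

**Proof**

By (13) and (14), $K$ solves $R(K,w)=0$ with $A_c$ stable if and only if $K=U^TP(L)U$ for a stabilizing zero $L$ of $E(\cdot,w)$, and this $L$ is then the gain attached to $(K,w)$. So 3.1 follows from Proposition 1.

At $w=0$, (13) reads $L=-B_1^TX$. Hence, for every symmetric $K$, the $(1,1)$ and $(1,2)$ blocks of $\Lambda$ are the left sides of (10) and (11), with $[K_1\;\;Y]=X$. So 3.2 follows from 2.1.

The derivative of the $(1,2)$ block is $S(\delta X_2)$. If $\mathcal L$ is onto, then $S$ is onto, and hence invertible. Thus 2.2 applies and gives the solution $K(w)=U^TP(L(w))U$. Any solution near $K_0$ has, for small $|w|$, a stabilizing gain near $L_0$, and so equals $K(w)$. The closed loop matrices converge by (14). Lastly, the coefficient of $w^k$ in $R(K(w),w)$ is $\mathcal L\bar K_k$ plus terms involving only earlier coefficients, which determines $\bar K_k$. ●

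**Comment 1**

Some restriction on deviations is necessary. Take $n=m=1$, $A_1=B_1=1$, $A_2=B_2=Q=0$ and $K_1=Y=2$. All the hypotheses of Proposition 2 hold, and the equilibrium is $u_i=-2x_i$ for every $M$. Its cost is positive when $x_i(0)\neq0$, whereas the inadmissible control $u_i=0$ costs nothing.

On the other hand, let $L$ be stabilizing and suppose that the system of player $i$ is detectable, that is, $D-\Gamma_wL+NQC$ is stable for some $N$. Then every deviation of finite cost is admissible. Indeed,

$$\frac{d\xi}{dt}=(D-\Gamma_wL+NQC)\xi+\Gamma_wu_i-NQx_i ,$$

and $u_i$ and $Qx_i$ are square integrable. So $\xi$ and $v=u_i-L\xi$ are square integrable. The whole state solves a stable system driven by $v$, and therefore tends to $0$.

Now let $(Q,A_1)$ be detectable, with $A_1+HQ$ stable, and take $N=\begin{bmatrix}H\\0\end{bmatrix}$. At $(L_0,0)$ the matrix $D-\Gamma_wL+NQC$ is block triangular with diagonal blocks $A_1+HQ$ and $A_{c2}$. It is therefore stable at that point and near it. Consequently, under detectability, for instance when $Q>0$, Proposition 2 and parts 3.2 and 3.3 hold against all deviations. (In 2.1 and 3.2 the finitely many remaining values of $M$ are covered by enlarging $c$, since $J_i\ge0$.)

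**Comment 2**

The condition $E=0$ is also necessary for a stabilizing gain to be a Nash equilibrium. By (7), the admissible deviation $v=-sEe^{tD}\xi(0)$ changes the cost by
$$-s\int_0^\infty|Ee^{tD}\xi(0)|^2dt+O(s^2).$$
This is negative for small $s>0$ if $E\xi(0)\ne0$. So, in the setting of 2.2 and for large $M$, the gain $L(1/M)$ is the only equilibrium of the form (3) near $L_0$.

**Comment 3**

The fictitious average player of Ref. 1 can be read from (4). At $w=0$ the lower block of $\Gamma_w$ vanishes. Each player then faces a single system $(\bar A,\bar B)$ with state $z$ and control $-B_1^TYz$, on which he has no influence.

## 4. A SCALAR EXAMPLE

Let $n=m=1$, $A_1=a_1$, $A_2=a$, $B_1=1$, $\bar B=\beta$, $Q=q$ and $L=-[f\;\;g]$. The gain is stabilizing when $\alpha=f-a_1$ and $\gamma=\beta g-a_1-a$ are positive. Equation (5) gives

$$p_{11}=\frac{q+f^2}{2\alpha},\qquad p_{12}=\frac{q+fg}{\alpha+\gamma},\qquad p_{22}=\frac{q+g^2}{2\gamma},$$

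and the Nash condition $E=0$ is

$$f=(1-w)p_{11}+w\beta p_{12},\qquad g=(1-w)p_{12}+w\beta p_{22}. \tag{15}$$

**Case I.** *The order $1/M^2$ in 2.1 is sharp.* Take $a_1=0$, $a=-1$, $\beta=0$ and $q=1$. Then $K_1=Y=1$, and (15) gives the exact equilibrium

$$f=\sqrt{\frac{1-w}{1+w}},\qquad g=\frac{1-w}{1+wf}.$$

The limit strategies are $u_j=-x_j$. Let the players use them, and let $z(0)=0$, so that $z\equiv0$ and $J_i^{L_0}=x_i(0)^2/2$. If player $i$ switches to $u_i=-(1-w)x_i$, then (4) becomes $dx_i/dt=-(1-w+w^2)x_i$, and he saves

$$\frac{x_i(0)^2}{2}\left(1-\frac{1+(1-w)^2}{2(1-w+w^2)}\right)=\frac{w^2x_i(0)^2}{4(1-w+w^2)}\ \ge\ \frac{x_i(0)^2}{4M^2}.$$

**Case II.** *Nondegeneracy cannot be omitted from 2.2.* Take $a_1=3$, $a=-4$, $\beta=-1$ and $q=1$. Then $K_1=3+\sqrt{10}$, and (11) is $(Y+1)^2=0$. We have $A_{c1}=-\sqrt{10}$ and $A_{c2}=-2$, but $S=0$. The second equation of (15) becomes

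$$(g+1)^2=w(\alpha+\gamma)(p_{12}+p_{22}).$$

At $L_0$ we have $p_{12}+p_{22}=-1/2$, so for $w>0$ there is no solution near $L_0$. By Comment 2, no finite game has an equilibrium of the form (3) near $L_0$, although 2.1 still applies.

## 5. CONCLUSIONS

The theorem of Ref. 1 follows from the identity (7) and from the first block row (9) of a Lyapunov equation that does not contain the number of players. Against admissible deviations, stabilizing solutions of the limit equations give an approximate equilibrium with error of order $1/M^2$ for bounded initial states. Nondegeneracy is used only to correct it to an exact equilibrium for large $M$. As in Ref. 1, nonsymmetric equilibria have not been considered.

## REFERENCES

1. G. P. Papavassilopoulos, *Limiting Behavior of LQ Deterministic Infinite Horizon Nash Games with Symmetric Players as the Number of Players goes to Infinity*, arXiv:1403.3300, 2014.
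2. M. Huang and M. Zhou, *Linear Quadratic Mean Field Games: Asymptotic Solvability and Relation to the Fixed Point Approach*, arXiv:1903.08776, 2019.
3. M. Huang and X. Yang, *Linear Quadratic Mean Field Games: Decentralized O(1/N)-Nash Equilibria*, arXiv:2107.09168, 2021.
4. D. F. Redaelli, *Long-Time and Large-Population Limits of Displacement Monotone Linear-Quadratic Nash Systems*, arXiv:2609.31091, 2026.
5. J. Arabneydi, A. G. Aghdam and R. P. Malhamé, *Explicit Sequential Equilibria in LQ Deep Structured Games and Weighted Mean-Field Games*, arXiv:1912.03931, 2019.
6. M. Roudneshin, J. Arabneydi and A. G. Aghdam, *Reinforcement Learning in Nonzero-sum Linear Quadratic Deep Structured Games: Global Convergence of Policy Optimization*, arXiv:2011.14391, 2020.
7. D. L. Kleinman, *On an Iterative Technique for Riccati Equation Computations*, IEEE Transactions on Automatic Control, Vol. 13, pp. 114–115, 1968.
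8. M. Fazel, R. Ge, S. M. Kakade and M. Mesbahi, *Global Convergence of Policy Gradient Methods for the Linear Quadratic Regulator*, arXiv:1801.05039, 2018.
9. J. C. Engwerda, *LQ Dynamic Optimization and Differential Games*, Wiley, 2005.
10. R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991, Section 4.4.
11. S. G. Krantz and H. R. Parks, *A Primer of Real Analytic Functions*, 2nd edition, Birkhäuser, 2002, Chapter 2.
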